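# Which Trust Weights Survive Stale Replay? An Exact Stability Criterion for Expected Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization on replayed data relies on clipping or damping importance ratios. We determine which of these methods are stable. We study expected updates in the small-step limit, with bounded data ages, and call a method stable if the policy gradient tends to zero in every finite episodic MDP and for every smooth policy class. Our results cover all update rules that are mildly regular, average over tasks and are exact on fresh data. Under first-in-first-out (FIFO) replay, such a rule is stable if and only if it ascends a lower bound on the return that is tight at the behavior policy. Any other such rule can be driven from a nearly optimal policy to a nearly worst one, even when most of its data are fresh. For weights on trajectory ratios, the condition reduces to two scalar inequalities. PPO-Clip satisfies them, while Gaussian damping (GIPO) and every bounded effective weight violate them. Trajectory-level PPO-Clip is stable exactly when the ages of replayed data have a non-increasing density. The trajectory-level instabilities already occur for log-linear policies. No weight on per-step ratios is stable by itself, but per-step GIPO becomes stable under FIFO replay once an explicit cloning term is added.

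## 1. Introduction

When interaction is costly, a policy is trained on a replay buffer filled by its earlier versions. Exact importance weighting removes the resulting bias at the price of high variance, so practical methods multiply each sample by a *trust weight* that depends on its importance ratio $\rho$. PPO sets this weight to zero once $\rho$ has moved far enough in the direction of the advantage (Schulman et al., 2017). GIPO uses a Gaussian function of $\log\rho$ (Lu et al., 2026). That weight is smooth, is symmetric under $\rho\mapsto1/\rho$, and keeps the effective importance weight bounded. It performs well in experiments with very stale data.

Two kinds of guarantee support such designs. One controls the bias by the distance the policy has moved, and so depends on the lag. The other follows TRPO and bounds the return from below by the surrogate minus a penalty or slack. The guarantee for GIPO is of the second kind. These are sufficient conditions. They do not say whether the slack is harmless, whether symmetry and boundedness help, or how the distribution of data ages matters.

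We give necessary and sufficient conditions instead. The setting is the expected update in the small-step limit, with bounded ages. Stability is required for all finite episodic MDPs and all smooth policy classes. The update rule is arbitrary, subject to the regularity, additivity and consistency assumptions of Section 3.2, and need not be the gradient of anything.

The main results are these:

- **A converse to the trust-region principle.** A rule is stable under FIFO replay if and only if it ascends a tight lower bound on the return. Without such a bound, no replay schedule makes it stable, and a suitable policy class makes training follow any prescribed smooth curve of policies on the main task (Theorems 5.1 and 5.2).
- **The admissible replay schedules.** A biased lower-bound rule that is exact near $\rho=1$, such as trajectory-level PPO-Clip, is stable if and only if the age density is non-increasing. No biased rule is stable if replayed data arrive with a positive minimum latency (Theorem 5.3).
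- **The admissible trust weights.** Among weights that damp trajectory ratios, those stable under FIFO replay are exactly the ones with the one-sided pattern of PPO. The others fail already for log-linear policies (Theorems 5.4 and 5.5). Every per-step weight is unstable, but for returns in $[0,1]$ a cloning term with coefficient $2+1/\sigma$ repairs per-step GIPO under FIFO replay (Proposition 5.6).

## 2. Related Work

Our question comes from work on ratio control. Our methods draw on incremental optimization and on the theory of systems with memory.

### 2.1. Ratio Control under Policy Lag

Truncated weights (Espeholt et al., 2018), the sigmoid gate of SAPO (Gao et al., 2025) and GIPO all accept bias in exchange for bounded weights. Convergence results for versions of PPO-Clip include those of Huang et al. (2024) and Doering et al. (2026). Montenegro et al. (2026) obtain rates for trajectory reuse with corrected importance weights. For asynchronous GRPO, He et al. (2026) analyze capped weights under stochastic delays, and Song et al. (2026) trace collapse to a self-reinforcing staleness bias. Each of these works treats particular estimators. We know of no earlier characterization of all stable rules.

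### 2.2. Lower Bounds, Memory and Passivity

Maximizing a tight lower bound improves the policy in synchronous training (Dayan and Hinton, 1997; Kakade and Langford, 2002; Schulman et al., 2015). Queeney et al. (2021) extend such bounds to several past policies, and Kuba et al. (2022) give general sufficient conditions for improvement. Le Roux (2016) observes that a lower bound must treat positive and negative rewards differently.

Replacing old lower bounds in an average by new ones is the mechanism of incremental EM and incremental majorization–minimization (Neal and Hinton, 1998; Mairal, 2015). Lyapunov functionals for monotone memory kernels are also classical (Levin and Nohel, 1964; Dafermos, 1970). Our sufficiency proof adapts these ideas.

Our notion of work comes from viscoelasticity and dissipative systems (Gurtin and Herrera, 1965; Willems, 1972). Converse passivity theorems show that stability against all passive environments forces passivity (Colgate and Hogan, 1988; Khong and van der Schaft, 2018). Here the destabilizing environment must itself be an MDP with a policy class, trained by the same biased rule on the same buffer. Constructing it is our main technical step.

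## 3. Preliminaries

### 3.1. MDPs and Policy Classes

An MDP has finitely many states and actions and at most $H$ steps per episode, and each state belongs to one step. Rewards $r(s,a)$ are nonnegative, and the return $R(\tau)$ of every trajectory is at most $1$. Let $\Pi$ be the set of Markov policies with positive probabilities. We write $P_\pi(\tau)$ for trajectory probabilities, $d_\pi(s)$ for the probability of visiting $s$, $J(\pi)$ for the expected return, and $V_\pi,Q_\pi,A_\pi$ for values and advantages.

A *direction* is an array $v$ with $\sum_av(s,a)=0$ for all $s$. The policy gradient theorem reads
$$\langle\nabla J(\pi),v\rangle=\sum_{s,a}d_\pi(s)A_\pi(s,a)v(s,a).$$
A *mixture* $\sum_iw_iM_i$ of MDPs with disjoint state spaces runs an episode of $M_i$ with probability $w_i$.

A policy class $\theta\in\mathbb R^d\mapsto\pi_\theta\in\Pi$ is *smooth* if each $\log\pi_\theta(a|s)$ has bounded continuous first and second derivatives. Log-linear classes, $\pi_\theta(a|s)\propto\exp(\varphi(s,a)\cdot\theta+b(s,a))$, are smooth. We write $J(\theta)=J(\pi_\theta)$ and $\operatorname{sig}(x)=1/(1+e^{-x})$.

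### 3.2. Update Rules and Trust Weights

A *rule* assigns a linear functional $G(\pi,\mu)$ on directions to each MDP, learner policy $\pi$ and behavior policy $\mu$. The expected update on data from $\mu$ is $\nabla_\theta\langle G,\pi_\theta\rangle$, with $G$ held fixed. To include hard clipping, we let $G(\pi,\mu)$ be a nonempty compact convex set of functionals, any of which may be used. Every rule is assumed to satisfy three conditions.

- **(A1) Regularity.** $G$ is locally bounded and has a closed graph. For each $\mu$ and each Lipschitz curve $\gamma$ in $\Pi$, the set $\langle G(\gamma_t,\mu),\dot\gamma_t\rangle$ is a single number for almost every $t$.
- **(A2) Additivity.** On a mixture, $\langle G,v\rangle=\sum_iw_i\langle G_{M_i},v_i\rangle$.
- **(A3) Consistency.** Each MDP has a nondecreasing function $\psi$ with $\psi(0+)=0$ such that, for all $g\in G(\pi,\mu)$ and all directions $v$,
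$$|\langle g-\nabla J(\pi),v\rangle|\le\psi\big(\|\log(\pi/\mu)\|_\infty\big)\,\|v/\pi\|_\infty .$$

A *continuous* rule is single-valued and continuous, and satisfies (A1) automatically.

A *trust weight* is a pair $\omega_\pm:(0,\infty)\to\mathbb R$, continuous apart from finitely many jumps, and continuous at $1$ with $\omega_\pm(1)=1$. At a jump, any value between the one-sided limits is allowed. In a product $\omega(\rho)A$, the sign of $A$ selects $\omega_+$ or $\omega_-$. The *trajectory-level* rule has the update
$$\mathbb E_{\tau\sim\mu}\big[\rho\,\omega(\rho)A\,\nabla_\theta\log P_{\pi_\theta}(\tau)\big],\qquad \rho=\frac{P_{\pi_\theta}(\tau)}{P_\mu(\tau)},\quad A=R(\tau)-V_\mu(s_1).\tag{1}$$
The *per-step* rule, with either $A=A_\mu$ or $A=A_\pi$, has the update
$$\mathbb E_{\tau\sim\mu}\sum_h\rho_h\,\omega(\rho_h)A(s_h,a_h)\nabla_\theta\log\pi_\theta(a_h|s_h),\qquad\rho_h=\frac{\pi_\theta(a_h|s_h)}{\mu(a_h|s_h)}.\tag{2}$$
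Both satisfy (A1)–(A3), as checked in Appendix A.1. With $A=A_\mu$ they coincide on one-step problems. The standard weights are:

- PPO-Clip: $\omega_+=\mathbf 1\{\rho<1+\epsilon\}$ and $\omega_-=\mathbf 1\{\rho>1-\epsilon\}$.
- GIPO: $\omega_\pm=\exp(-\log^2\rho/2\sigma_\pm^2)$.
- SAPO: $\omega_\pm=\operatorname{sech}^2(\kappa_\pm(\rho-1)/2)$.
- Truncation: $\omega_\pm=\min\{1,c/\rho\}$ with $c\ge1$.

### 3.3. Replay Dynamics and Stability

An *age profile* is a probability measure $\nu$ on a bounded interval $[0,B]$ that is not concentrated at $0$. Age is measured as learning rate times number of updates. FIFO replay with uniform sampling gives the uniform profile, and an atom at $0$ represents a share of on-policy data. Put $F(u)=\nu((0,u])$. The profile is *monotone* if it has a non-increasing density on $(0,\infty)$, that is, if $F$ is concave.

The buffer initially holds data from $\pi_{\theta_0}$, so we set $\theta$ equal to $\theta_0$ at negative times. With learning rate $\eta$, the iteration is
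$$\theta_{k+1}=\theta_k+\eta\int\nabla_\theta\langle g_{k,u},\pi_{\theta_k}\rangle\,\nu(du),\qquad g_{k,u}\in G\big(\pi_{\theta_k},\pi_{\theta_{k-\lfloor u/\eta\rfloor}}\big).\tag{3}$$
A *run* is a maximal locally Lipschitz solution of its small-step limit,
$$\dot\theta_t=\int\nabla_\theta\langle g_{t,u},\pi_{\theta_t}\rangle\,\nu(du),\qquad g_{t,u}\in G(\pi_{\theta_t},\pi_{\theta_{t-u}}),\tag{4}$$
with $g$ measurable. Statements about time derivatives are understood almost everywhere.

**Definition 3.1.** The pair $(G,\nu)$ is *stable* if, for every MDP, smooth class and $\theta_0$, every run exists for all time and satisfies $\nabla J(\theta_t)\to0$.

Stretching all ages by a factor $\alpha$ and replacing the class by $\pi_{\theta/\sqrt\alpha}$ only slows the runs down. Stability therefore places no restriction on the product of learning rate and buffer length. By the same scaling, the derivative bounds in any counterexample can be made as small as desired by lengthening the buffer.

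## 4. The Work of a Replay Update

### 4.1. Excess Credit

A rule implicitly credits each move of the policy with an improvement. The *excess credit* of the move from $q$ to $q'$, judged on data from $\mu$, is
$$\mathcal E(q,q';\mu)=\int_0^1\big\langle G(q+y(q'-q),\mu),\,q'-q\big\rangle\,dy-\big(J(q')-J(q)\big).$$
It is well defined by (A1) and antisymmetric in $q,q'$. A rule is *biased* if some excess credit is nonzero.

An *itinerary* is a step function $q(t)$ in $\Pi$. It starts at $q_0$ and jumps to $q_i$ at time $t_i$, where $t_1<\dots<t_n$ and no positive difference $t_i-t_j$ is an atom of $\nu$. Its *work* is the total excess credit when each jump is judged on the buffer present at that time:
$$W(q)=\sum_{i=1}^n\int_{u>0}\mathcal E\big(q_{i-1},q_i;q(t_i-u)\big)\,\nu(du).\tag{5}$$
The pair $(G,\nu)$ is *passive* if $W\le0$ for every itinerary in every MDP. This condition involves no policy class and no differential equation.

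### 4.2. Lower-Bound Rules

We call $G$ a *lower-bound rule* if each MDP has a function $\Gamma$ with
$$\Gamma(\pi,\mu)\ge0,\qquad\Gamma(\mu,\mu)=0,\qquad\mathcal E(q,q';\mu)=\Gamma(q,\mu)-\Gamma(q',\mu).\tag{6}$$
The surrogate $L(\pi,\mu)=J(\pi)-\Gamma(\pi,\mu)$ then lies below the return and touches it at $\mu$. For a continuous rule, the last identity says that $G=\nabla_\pi L$.

## 5. Theory Foundation

All proofs are in Appendix A.

### 5.1. The Stability Criterion

**Theorem 5.1 (Dichotomy).**

*(a) Let $(G,\nu)$ be passive. Suppose that $G$ is continuous or that $\nu$ has a density on $(0,\infty)$. Then $(G,\nu)$ is stable, and every run satisfies*
$$J(\theta_T)\ge J(\theta_0)+\int_0^T\|\dot\theta_t\|^2dt\qquad\text{for all }T\ge0.\tag{7}$$

*(b) If $(G,\nu)$ is not passive, it is unstable. More strongly, fix an MDP $M_0$, a number $\delta\in(0,1)$, and a $C^2$ curve $\zeta$ from $\mathbb R$ into a compact subset of the policies $\Pi$ of $M_0$, with bounded first and second derivatives. There are a mixture giving $M_0$ weight $1-\delta$ and a smooth one-parameter class with the following property. Along every run from $\theta_0=0$, the policy on $M_0$ is $\zeta(\phi_t)$ with $\phi_t$ increasing from $0$ to $\infty$, and $\limsup_t|\nabla J(\theta_t)|>0$. The same holds for the iteration (3) with any sufficiently small $\eta$.*

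For example, take $M_0$ to be a two-armed bandit. The return can then fall from above $1-2\delta$ to below $2\delta$ and stay there, or oscillate between those levels forever.

The idea of (b) is to repeat an itinerary of positive work indefinitely. A second task shares the parameter and moves so little that its update is almost exact. It absorbs the excess credit and returns it where the itinerary would otherwise stall. Every round then leaves a surplus, which pushes the main task along $\zeta$.

### 5.2. Lower Bounds Are Necessary and Sufficient

**Theorem 5.2.** *For any rule $G$, the following are equivalent.*

1. *$(G,\nu)$ is stable for some age profile.*
2. *$(G,\nu)$ is stable for every monotone profile, and in particular for FIFO replay of any length.*
3. *$G$ is a lower-bound rule.*

*If they hold, every monotone profile is passive for $G$. If they fail, no profile is.*

A surrogate that exceeds the return anywhere, by any amount, is thus unstable. Mixing in a fixed share of on-policy data does not help, because the first statement allows an atom at $0$.

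### 5.3. Which Age Profiles Are Safe

Call $G$ a *clipping rule* if, in each MDP, $G(\pi,\mu)=\nabla J(\pi)$ whenever $\|\log(\pi/\mu)\|_\infty$ is below some positive threshold. Trajectory-level PPO-Clip is a biased clipping rule.

**Theorem 5.3.** *Let $G$ be biased.*

*(a) If $F(u)=0$ for some $u>0$, then $(G,\nu)$ is not passive, and hence is unstable.*

*(b) If $G$ is a clipping rule, then stability and passivity are equivalent. They hold if and only if $G$ is a lower-bound rule and $\nu$ is monotone.*

A buffer that retains old data can therefore be arbitrarily long. A pipeline that delivers data late admits no stable biased rule.

### 5.4. Which Trust Weights Are Safe

Put $f_\pm(\rho)=1+\int_1^\rho\omega_\pm(x)\,dx$.

**Theorem 5.4.** *(a) The trajectory-level rule (1) is a lower-bound rule if and only if*
$$f_+(\rho)\le\rho\le f_-(\rho)\qquad\text{for all }\rho>0.\tag{8}$$

*(b) No per-step rule (2) is a lower-bound rule. A two-step MDP witnesses this.*

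Three design principles can be read off from (8).

**Boundedness.** If $\rho\,\omega_-(\rho)\le m$, then $f_-(\rho)\le1+m\log\rho<\rho$ for large $\rho$. So GIPO, SAPO and truncation are unstable for every profile.

**Independence of the sign.** If $\omega_+=\omega_-$, then (8) forces $\omega_\pm\equiv1$.

**Symmetry.** If $\omega_\pm\le1$, then (8) says exactly that $\omega_+=1$ on $(0,1)$ and $\omega_-=1$ on $(1,\infty)$. A sample may be damped only after it has moved in the direction of its advantage. This excludes every nontrivial log-symmetric damping, even with separate widths for the two signs. It admits PPO-Clip, and also the one-sided Gaussian, which keeps the nonzero tail gradients of GIPO.

These instabilities do not require an unusual parametrization.

**Theorem 5.5 (Log-linear cycles).** *Let $G$ be any trajectory-level rule, or a per-step rule with $\omega_\pm=1$ near $\rho=1$. If $(G,\nu)$ is not passive, there are an MDP, a log-linear class and a starting point from which every run is bounded, circles a closed curve forever, and has $\limsup_t\|\nabla J(\theta_t)\|>0$. The same holds for (3) with any sufficiently small $\eta$.*

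### 5.5. A Stable Rule with Bounded Coefficients

Stability and bounded per-sample coefficients are compatible outside the forms (1) and (2). We add behavior cloning on the replayed actions, a device used by Rolnick et al. (2019).

**Proposition 5.6.** *Let $\omega(\rho)=\exp(-\log^2\rho/2\sigma^2)$ and $\lambda\ge2+1/\sigma$. The update*
$$\mathbb E_{\tau\sim\mu}\sum_h\big(\rho_h\,\omega(\rho_h)A_\mu(s_h,a_h)+\lambda\big)\nabla_\theta\log\pi_\theta(a_h|s_h)\tag{9}$$
*defines a lower-bound rule, and so is stable for every monotone profile. Moreover, each MDP and smooth class has an $\eta_0>0$, independent of the profile, with the following property. For $\eta\le\eta_0$ and monotone $\nu$, the iteration (3) satisfies $J(\theta_k)\ge J(\theta_0)$ and $\nabla J(\theta_k)\to0$.*

## 6. Analytic Case Study

The cycles of Theorem 5.5 may change the return only slightly. We now give an explicit log-linear problem on which bounded weights lose almost all of it.

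Suppose that $0\le\omega_\pm\le m$ and $\rho\,\omega_\pm(\rho)\le m$. For GIPO one can take $m=e^{\sigma^2/2}$, where $\sigma=\max\sigma_\pm$. Choose $b\in(0,1]$ so that $\omega_\pm$ are continuous and at least $1/2$ for $|\log\rho|\le2b$. There are two one-step tasks, each with an arm of reward $1$ and an arm of reward $0$, and one shared parameter.

| Task | Probability of the task | Probability of the good arm |
|---|---|---|
| 1 | $\delta$ | $\operatorname{sig}(\theta)$ |
| 2 | $1-\delta$ | $\operatorname{sig}(-K(\theta-b/3))$ |

**Proposition 6.1.** *Use the rule (1) with FIFO replay, $\delta\in(0,1/4)$ and $B\ge2400m/\delta^2$. For all sufficiently large $K$, depending on $B$, every run from $\theta_0=0$ has $J(\theta_0)\ge1-\delta$ and $J(\theta_t)\le2\delta$ for all $t\ge24/\delta$.*

The first task pulls $\theta$ over a cliff in the second. With bounded weights, only data collected on the cliff can resist, and they form a small part of the buffer. On the same problem, PPO-Clip never falls below its initial return, by (7).

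## 7. Conclusion and Future Work

For expected updates under FIFO replay, the lower-bound property behind trust-region methods is equivalent to stability. It explains the one-sided shape of the PPO clip, rules out symmetric or bounded trust weights used alone, and shows how GIPO can be repaired.

These are worst-case statements without sampling noise. They do not contradict lag-dependent guarantees or the empirical benefit of lower variance. They also do not cover batch-wide advantage normalization, adaptive optimizers, or objectives with a separate proximal policy (Hilton et al., 2022). For smooth lower-bound rules with non-monotone profiles, Theorem 5.1 gives an exact criterion, but we do not have a closed form for it. Finding one, and extending the theory to sampled updates, remain open.

## Impact Statement

This work is theoretical. It identifies failure modes of training on replayed data and conditions that exclude them.

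## A. Additional Proofs

### A.1. The Standing Assumptions and Existence of Runs

For (1) and (2), respectively,
$$\langle G,v\rangle=\sum_\tau\omega(\rho)A\,\partial_vP_\pi(\tau),\qquad\langle G,v\rangle=\sum_{s,a}d_\mu(s)\,\omega(\rho)A(s,a)\,v(s,a).$$
Local boundedness, the closed graph and (A2) follow from these formulas. Along a Lipschitz curve each ratio is Lipschitz, so its derivative vanishes almost everywhere on the set where it equals a jump point of $\omega_\pm$. The corresponding term then vanishes, which gives (A1).

For (1), the weight $\omega\equiv1$ gives exactly $\nabla J$. Also $|\partial_vP_\pi|\le HP_\pi\|v/\pi\|_\infty$ and $|\log\rho|\le H\|\log(\pi/\mu)\|_\infty$. Continuity of $\omega_\pm$ at $1$ now gives (A3). For (2), use in addition that $d_\pi$ and $A_\pi$ are polynomials in $\pi$, and hence uniformly continuous.

Linear interpolations of (3) are uniformly Lipschitz while they remain bounded. Along a subsequence $\eta\to0$ they converge uniformly, and the selections $g$ converge weakly in $L^2(dt\otimes\nu)$. Mazur's lemma and (A1) show that the limit solves (4). This is the standard existence argument for differential inclusions (Aubin and Cellina, 1984). It also continues any solution that stays bounded on a finite time interval.

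### A.2. Proof of Theorem 5.1(a)

**Step 1: Energy identity.** Write $\pi_t=\pi_{\theta_t}$. Multiply (4) by $\dot\theta_t$ and use $G(\pi,\pi)=\nabla J(\pi)$. This gives
$$\int_0^T\|\dot\theta_t\|^2dt=J(\theta_T)-J(\theta_0)+\mathcal W,\qquad\mathcal W=\int_0^T\!\!\int_{u>0}\langle g_{t,u}-\nabla J(\pi_t),\dot\pi_t\rangle\,\nu(du)\,dt .$$

**Step 2: $\mathcal W\le0$.** By continuity in $T$, we may assume that no positive rational multiple of $T$ is an atom of $\nu$. Let $q^N$ be the itinerary with $t_i=iT/N$ and $q_i=\pi_{t_i}$. Let $\pi^N$ be the linear interpolation of these points, and let $t^+$ be the first grid point after $t$. Then
$$W(q^N)=\int_0^T\!\!\int_{u>0}\min\big\langle G(\pi^N_t,q^N(t^+-u))-\nabla J(\pi^N_t),\dot\pi^N_t\big\rangle\,\nu(du)\,dt .$$
As $N\to\infty$, the two arguments of $G$ converge to $\pi_t$ and $\pi_{t-u}$, and $\dot\pi_t^N\to\dot\pi_t$ almost everywhere. By the closed graph, every limit point of the integrand lies in $\langle G(\pi_t,\pi_{t-u})-\nabla J(\pi_t),\dot\pi_t\rangle$.

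This set is a single number for $dt\otimes\nu$-almost every $(t,u)$. For a continuous rule that is clear. If $\nu$ has a density, apply (A1) for each fixed value of $t-u$ and use Fubini's theorem. Dominated convergence gives $\mathcal W=\lim W(q^N)\le0$, which proves (7).

**Step 3: Stationarity.** Since $J\in[0,1]$, inequality (7) gives $\|\theta_t-\theta_0\|\le\sqrt t$, so the run exists for all time. It also gives
$$\sup_{0\le u\le B}\|\theta_t-\theta_{t-u}\|^2\le B\int_{t-B}^\infty\|\dot\theta\|^2\longrightarrow0 .$$
The scores $\nabla_\theta\log\pi_\theta$ are bounded, so (A3) implies $\|\dot\theta_t-\nabla J(\theta_t)\|\to0$. The map $\theta\mapsto\nabla J(\theta)$ is Lipschitz. Averaging over $[t-B,t]$ therefore gives $\nabla J(\theta_t)\to0$. ∎

### A.3. Proof of Theorem 5.1(b)

We first turn positive work into a scalar system that never stops.

**Lemma A.1.** *Suppose that an itinerary in an MDP $M$ has positive work. There are smooth functions $p:\mathbb R\to\Pi$ and $U:\mathbb R\to\mathbb R$ with a common period, and constants $c>2\varepsilon>0$, with the following properties.*

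*(i) Each period contains an interval on which $p'=0$ and $U'=c$.*

*(ii) Let $x_t$ be Lipschitz for $t\le T$ and zero for $t\le0$. Suppose that on $(0,T)$*
$$\Big|\dot x_t-U'(x_t)-\int\langle g_{t,u},p'(x_t)\rangle\,\nu(du)\Big|\le\varepsilon,\tag{10}$$
*where $g_{t,u}\in G(\pi,\mu)$ for some $\pi$ within $\varepsilon$ of $p(x_t)$ and some $\mu$ within $\varepsilon$ of $p(x_{t-u})$. Then $\dot x_t\ge c/2$ on $(0,T)$.*

**Step 1: Close the itinerary.** Append $N$ equal jumps along the segment from $q_n$ to $q_0$, each more than $B$ after the preceding jump. Each is judged only on data from its own starting point. By (A3), their total work is at most $C\psi(C/N)$ in absolute value, with $C$ independent of $N$. We may therefore assume that $q_n=q_0$ and $W>0$. Put $t_0=t_1-B-1$, $P=t_n-t_0$ and $v_i=q_i-q_{i-1}$.

**Step 2: Bound the force during a jump.** For $y\in[0,1]$, let $\mu_{i,y}(0)=q_{i-1}+yv_i$, and let $\mu_{i,y}(u)=q(t_i-u)$ for $u>0$. For small $\varepsilon\ge0$ define
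$$k_i^\varepsilon(y)=\int\min\big\{\langle g,v_i\rangle:g\in G(\pi,\mu),\ \|\pi-\mu_{i,y}(0)\|\le\varepsilon,\ \|\mu-\mu_{i,y}(u)\|\le\varepsilon\big\}\,\nu(du).$$
The integral is a finite sum. By (A1), $k_i^\varepsilon$ is bounded and lower semicontinuous, and it increases to $k_i^0$ as $\varepsilon\downarrow0$. The changes in $J$ cancel around the closed itinerary, so $\sum_i\int_0^1k_i^0=W>0$.

A bounded lower semicontinuous function is an increasing limit of continuous functions. Hence there are smooth functions $h_i$ and a number $\kappa>0$ with
$$h_i\le k_i^0-2\kappa,\qquad w:=\sum_i\int_0^1h_i>0 .$$
The open sets $\{k_i^\varepsilon>h_i+\kappa\}$ increase as $\varepsilon\downarrow0$ and cover $[0,1]$. So, for all small $\varepsilon$,
$$k_i^\varepsilon\ge h_i+\kappa\quad\text{on }[0,1].\tag{11}$$

**Step 3: Define $p$ and $U$.** Let $\ell>0$ be small, and let $c$ be the positive root of $Pc^2+n\ell c=w$. Then $c\to\sqrt{w/P}$ as $\ell\to0$. Starting at $x=0$, one period consists of the consecutive intervals rest $0$, move $1$, rest $1$, …, rest $n-1$, move $n$.

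- Rest $j$ has length $c(t_{j+1}-t_j)$. On it, $p=q_j$ and $U'=c$.
- Move $i$ has length $\ell$. On it, let $y(x)$ be smooth and nondecreasing from $0$ to $1$, and constant near both ends. Set $p=q_{i-1}+yv_i$ and $U'=c-y'h_i(y)$.

The integral of $U'$ over a period is $Pc^2+n\ell c-w=0$. So $U$ is periodic, and (i) holds.

**Step 4: The motion never stalls.** On a neighborhood of each rest, (10) gives $|\dot x-c|\le\varepsilon$. Rests are therefore crossed only forwards. The crossing time of rest $j$ equals $t_{j+1}-t_j$ up to relative error $2\varepsilon/c$.

We show by induction that every move is crossed at speed at least $c/2$, and so within time $2\ell/c$. Suppose this holds for all earlier moves. Let $x_t$ lie in move $i$ of some period, at most $2\ell/c$ after entering it. For $j<i$, rest $j$ of that period began and ended within
$$\xi=(2n\ell+2\varepsilon P)/c$$
of the times $t-(t_i-t_j)$ and $t-(t_i-t_{j+1})$. Since $t_1-t_0>B$, it follows that $p(x_{t-u})=q(t_i-u)$ for every $u\in(0,B]$ outside the set
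$$Z_\xi=\{u>0:|u-(t_i-t_j)|\le\xi\text{ for some }0\le j\le i\}.$$
No positive difference $t_i-t_j$ is an atom, so $\nu(Z_\xi)\to0$ as $\xi\to0$.

Local boundedness gives $|\langle g,v_i\rangle|\le C$ for all the functionals involved, uniformly in $\ell$ and in small $\varepsilon$. Choose $\ell$, and then $\varepsilon<c/2$, so that (11) holds and $2C\nu(Z_\xi)\le\kappa$ for every $i$. Then
$$\int\langle g_{t,u},v_i\rangle\,\nu(du)\ge k_i^\varepsilon(y)-\kappa\ge h_i(y).$$
Since $p'=y'v_i$ with $y'\ge0$, inequality (10) gives $\dot x\ge c-y'h_i+y'h_i-\varepsilon\ge c/2$. The move thus ends within time $2\ell/c$. This completes the induction and proves the lemma. ∎

**Step 5: Realize the system by training.** Let $M_1$ be a two-armed bandit with rewards $1$ and $0$. For small $b>0$, take the mixture
$$(1-\delta)M_0+\delta(1-b)M_1+\delta b\,M,$$
and put $x=\theta/\sqrt{\delta b}$. Use the policy $p(x)$ on $M$, the good-arm probability $\frac12+\frac b{1-b}U(x)$ on $M_1$, and the policy $\zeta(\alpha x)$ on $M_0$, where $\alpha>0$. This class is smooth.

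All log-ratios on $M_1$ are $O(b)$, and the policies on $M_0$ stay in a compact set. So (A1)–(A3) give
$$\dot x=\int\langle g_{t,u},p'(x)\rangle\,\nu(du)+U'(x)+O\big(\psi(Cb)\big)+O\Big(\frac\alpha{\delta b}\Big).$$
Choose $b$, and then $\alpha$, so that the two errors total at most $\varepsilon/2$. The speed is bounded, so runs exist for all time. Lemma A.1 gives $\dot x\ge c/2$, and we take $\phi_t=\alpha x_t$.

On each rest, $dJ/d\theta=\sqrt{\delta b}\,\big(c+O(\alpha/(\delta b))\big)$. This is bounded away from zero if $\alpha$ is small enough. Rests are visited at arbitrarily late times, so the gradient does not tend to zero.

Finally, the linear interpolation of (3) has bounded speed. Each of its steps uses parameters within $O(\eta)$ of the interpolated values at times $t$ and $t-u$. For small $\eta$ it therefore satisfies (10) at all times, and every rest contains an iterate. The same conclusions follow. ∎

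### A.4. Proof of Theorem 5.2

Statement 2 implies statement 1, and stability implies passivity by Theorem 5.1(b). Monotone profiles have densities on $(0,\infty)$. By Theorem 5.1(a), it remains to prove the following two claims.

**Step 1: Passivity for one profile gives a lower bound.** Fix policies $\mu=q_0,q_1,\dots,q_n$ and put $t_i=i\varepsilon$. This is an itinerary for all but countably many $\varepsilon$. Since $F(n\varepsilon)\to0$ as $\varepsilon\to0$, its work tends to $F(B)\sum_i\mathcal E(q_{i-1},q_i;\mu)$. As $F(B)>0$, the excess credit along every polygon starting at $\mu$ is at most zero.

Take two polygons from $\mu$ to $\pi$, and go out along one and back along the other. Doing this in both orders shows, by antisymmetry, that they have the same excess credit. Call it $-\Gamma(\pi,\mu)$. Then (6) holds.

**Step 2: A lower bound and a monotone profile give passivity.** For an itinerary, define
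$$S_i(t)=\int_{u>0}\Gamma(q_i,q(t-u))\,\nu(du).$$
By (6), jump $i$ has work $S_{i-1}(t_i)-S_i(t_i)$.

Let $t\in[t_i,t_{i+1}]$. The mass of $q_0$ in $S_i(t)$ is $F(B)-F(t-t_1)$. For $1\le j<i$, the mass of $q_j$ is $F(t-t_j)-F(t-t_{j+1})$. These masses are non-increasing in $t$, because $F$ is nondecreasing and concave. The remaining mass multiplies $\Gamma(q_i,q_i)=0$. Since $\Gamma\ge0$, we get $S_i(t_{i+1})\le S_i(t_i)$. Summing over the jumps,
$$W\le S_0(t_1)-S_n(t_n)=-S_n(t_n)\le0.\qquad∎$$

### A.5. Proof of Theorem 5.3

Assume that $(G,\nu)$ is passive. By Theorem 5.2, (6) holds. Since $G$ is biased, we can fix an MDP in which $\Gamma\not\equiv0$. Both parts use itineraries with jumps at the times $0,w,u,u+w$, where $0<w<u$.

**Part (a).** Choose $\pi^0,\pi^1$ with $\Sigma=\Gamma(\pi^0,\pi^1)+\Gamma(\pi^1,\pi^0)>0$. Suppose the replayed data put mass $\beta$ on $\pi^1$ and the rest on $\pi^0$. A jump from $\pi^0$ to $\pi^1$ then has work $\beta\Sigma-F(B)\Gamma(\pi^1,\pi^0)$, and the reverse jump has the opposite work.

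Let the itinerary equal $\pi^1$ on $[0,w)\cup[u,u+w)$ and $\pi^0$ elsewhere. The four values of $\beta$ are $0$, $F(w)$, $F(u)-F(u-w)$ and $F(u+w)-F(u)+F(w)$. Thus
$$W=\Sigma\,\big[2F(u)-F(u-w)-F(u+w)-2F(w)\big].$$
Take $w$ with $F(w)=0$ and with no positive multiple of $w$ an atom. Applying $W\le0$ with $u=kw$ shows that the increments $F(kw)-F((k-1)w)$ are nondecreasing for $k\ge2$. They are nonnegative and eventually zero, so they all vanish. Then $F\equiv0$, which is a contradiction.

**Part (b).** Write $\pi\sim\mu$ if $\Gamma(\pi,\mu)=\Gamma(\mu,\pi)=0$. For a clipping rule, each policy is related to all nearby policies. If the relation were transitive, connectedness of $\Pi$ would give $\Gamma\equiv0$. So, after relabeling, there are policies $\pi^1\sim\pi^0\sim\pi^2$ with $\Gamma(\pi^2,\pi^1)>0$.

Let the itinerary equal $\pi^1$ on $[0,w)$, $\pi^2$ on $[u,u+w)$, and $\pi^0$ elsewhere. The only nonzero excess credits are those of the last two jumps, judged on data from $\pi^1$. Hence
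$$W=\Gamma(\pi^2,\pi^1)\,\big[F(u+w)-2F(u)+F(u-w)\big].$$
Passivity makes the bracket nonpositive whenever $w$, $u$ and $u\pm w$ are not atoms. Right continuity of $F$ extends this to all $0<w<u$. A monotone midpoint-concave function on an open interval is concave, so $\nu$ is monotone.

Conversely, a lower-bound rule with a monotone profile is stable by Theorem 5.2. Stability implies passivity, which closes the chain of implications. ∎

### A.6. Proof of Theorem 5.4

**Part (a).** Integrate (1) along segments and use $J(\pi)-J(\mu)=\mathbb E_\mu[A(\rho-1)]$. The unique function satisfying the two equalities in (6) is
$$\Gamma(\pi,\mu)=\mathbb E_\mu\big[A\,(\rho-f(\rho))\big],$$
where the sign of $A$ selects $f_\pm$. Under (8) it is nonnegative.

For the converse, take a two-armed bandit with rewards $1$ and $0$. Let the good arm have probability $b$ under $\mu$ and $b\rho$ under $\pi$. Its advantage is $1-b$. The other arm has advantage $-b$ and ratio $1+O(b)$. So $\Gamma/b\to\rho-f_+(\rho)$ as $b\to0$. Making the bad arm the rare one gives $\Gamma/b\to f_-(\rho)-\rho$. Thus $\Gamma\ge0$ forces (8).

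**Part (b).** At the first state, the agent stops with reward $1/2$, or with probability $x$ moves on with reward $0$. At the second state, it picks reward $1$ with probability $1/2+y$ and reward $0$ otherwise. Then $J=1/2+xy$. Let $\mu$ be the policy $(x,y)=(1/2,0)$.

The move from $\mu$ to $(1/4,0)$ has zero excess credit, because all advantages at the first state vanish along it. The further move to $(1/4,y)$ is credited with $y/2+o(y)$, since $\mu$ visits the second state with probability $1/2$. Its true gain is $y/4$. For small $y>0$, this polygon from $\mu$ has positive excess credit, which contradicts (6). ∎

### A.7. Proof of Theorem 5.5

Take $M,p,U,c,\varepsilon$ from Lemma A.1.

**Step 1: A closed track.** Give $M$ the tabular softmax policy with logits $Kz$. Put $z(x)=K^{-1}\log p(x)$, with $K$ so large that $\|z'\|\le1/2$. Define
$$\gamma(x)=\big(z(x),\,r_0\cos\alpha(x),\,r_0\sin\alpha(x)\big),\qquad r_0\,\alpha'=\sqrt{1-\|z'\|^2},$$
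with $r_0$ chosen so that $\alpha$ gains $2\pi$ per period. This is a smooth simple closed curve of unit speed. The parameter $\theta$ ranges over its ambient space, and $\theta_0=\gamma(0)$.

Fix a thin compact tube $\mathcal N$ around $\gamma$. On a neighborhood of $\mathcal N$, the coordinate $X(\theta)$ of the nearest point of $\gamma$ is smooth modulo the period. So is $D(\theta)=\frac12\operatorname{dist}(\theta,\gamma)^2$. They satisfy
$$\nabla X\cdot\nabla D=0,\qquad\|\nabla D\|^2=2D,\qquad\nabla X(\gamma(x))=\gamma'(x).$$
Let $\Phi=U(X)-kD$, where $k$ is large.

**Step 2: An auxiliary task with update close to $\nabla\Phi$.** We claim that for each $\varepsilon'>0$ there are an MDP $M_1$, a log-linear class on it and a number $b>0$ with the following property. For all learner and behavior parameters $\theta,\theta'\in\mathcal N$, both the update on $M_1$ and $\nabla J_{M_1}(\theta)$ lie within $b\varepsilon'$ of $b\nabla\Phi(\theta)$.

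Polynomials approximate $\Phi$ in $C^1(\mathcal N)$. Up to a nonzero factor, every monomial is a $C^1$ limit of finite differences in $w$, at $w=0$, of $e^{w\cdot\theta}$. The same is true of $\operatorname{sig}(w\cdot\theta+\beta)$ for suitable $\beta$. This is the argument of Leshno et al. (1993).

*Per-step rules.* Approximate $\Phi$, up to a constant, by $\sum_ja_j\operatorname{sig}(w_j\cdot\theta+\beta_j)$ with all $w_j$ as small as we wish. Since $\operatorname{sig}(-x)=1-\operatorname{sig}(x)$, we may take $a_j>0$. Let $M_1$ mix two-armed bandits with these good-arm probabilities, using weights $ba_j$ with $b=1/\sum_ja_j$. All ratios stay in the range where $\omega_\pm=1$, so the update is the exact gradient.

*Trajectory-level rules.* Approximate $\Phi$ by $\widetilde\Phi=Z\sum_{j=1}^ma_je^{w_j\cdot\theta}$, with $Z>0$ and $|a_j|\le1/2$. The single initial state of $M_1$ leads uniformly at random to one of $2m$ states.

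- State $j\le m$ has a usual action with logit $0$ and reward $1/2-a_j$. It also has a rare action with logit $w_j\cdot\theta+\log\beta$ and reward $1/2$.
- State $m+j$ has one action, with reward $1/2+a_j$.

Let $\beta\to0$. Uniformly on $\mathcal N$, the rare action has probability $\beta e^{w_j\cdot\theta}+O(\beta^2)$ in the $C^1$ sense, and the baseline is $1/2+O(\beta)$. Rare trajectories have bounded trust weights, advantage $O(\beta)$ and probability gradient $O(\beta)$. They therefore contribute $O(\beta^2)$. Usual trajectories have ratio $1+O(\beta)$ and advantage $-a_j+O(\beta)$. So the update and the true gradient both equal $b(\nabla\widetilde\Phi+o(1))$, with $b=\beta/(2mZ)$. This proves the claim.

**Step 3: The run follows the track.** Mix $M_1$ and $M$ with weights $1/(1+b)$ and $b/(1+b)$, and train the parameter $\sqrt{b/(1+b)}\,\theta$. The class is log-linear. As long as the run has stayed in $\mathcal N$,
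$$\dot\theta=\nabla\Phi(\theta)+\mathbf f_t+\mathbf e_t,\qquad\|\mathbf e_t\|\le\varepsilon'\le\tfrac12,$$
where $\mathbf f_t$ is the update on $M$. It is bounded by a constant $C$ that does not depend on $k$. Therefore
$$\dot D\le-2kD+(C+1)\sqrt{2D},$$
and the distance to $\gamma$ never exceeds $(C+1)/k$. For large $k$, the run stays in $\mathcal N$ forever.

Let $x_t$ be the continuous lift of $X(\theta_t)$ with $x_0=0$. The policy on $M$ is within $O(1/k)$ of $p(x_t)$. Since $\nabla X\cdot\nabla D=0$,
$$\dot x=\|\nabla X\|^2U'(x)+\nabla X\cdot(\mathbf f_t+\mathbf e_t)=U'(x)+\int\langle g_{t,u},p'(x)\rangle\,\nu(du)+O(1/k+\varepsilon').$$
Choose $k$ large and then $\varepsilon'$ small. Lemma A.1 gives $\dot x\ge c/2$, so the run circles forever. On each rest, $\nabla X\cdot\nabla_\theta J=\frac b{1+b}\big(c+O(1/k+\varepsilon')\big)$, so the gradient does not tend to zero.

For the interpolation of (3), the error $\mathbf e_t$ and the arguments of $G$ change by $O(\eta)$, and the same argument applies. ∎

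### A.8. Proof of Proposition 5.6

**Step 1: The surrogate.** The cloning term adds $\lambda\sum_{s,a}d_\mu(s)(1/\rho-1)v(s,a)$ to $\langle G,v\rangle$, so (A1)–(A3) still hold. Write $z=\log(\pi(a|s)/\mu(a|s))$ and $\phi(z)=\int_0^ze^x\omega(e^x)\,dx$. The update (9) is the gradient of
$$L(\pi,\mu)=J(\mu)+\sum_sd_\mu(s)\,\mathbb E_{a\sim\mu}\big[A_\mu\phi(z)+\lambda z\big].$$

**Step 2: It is a lower bound.** Following Dayan and Hinton (1997), use $e^x\ge1+x$ and the nonnegativity of rewards:
$$J(\pi)=\sum_h\mathbb E_\mu\big[r_he^{z_1+\dots+z_h}\big]\ge J(\mu)+\sum_sd_\mu(s)\,\mathbb E_{a\sim\mu}[Q_\mu z].$$
Let $\chi(z)=e^z-1-z\ge0$. Since $\mathbb E_{a\sim\mu}[z]=-\mathbb E_{a\sim\mu}[\chi(z)]$,
$$J(\pi)-L(\pi,\mu)\ge\sum_sd_\mu(s)\,\mathbb E_{a\sim\mu}\big[A_\mu(z-\phi(z))+(\lambda-V_\mu)\chi(z)\big].\tag{12}$$
We have $1-\omega(e^z)\le|z|/\sigma$ and $|e^z-1|\ge|z|/(1+|z|)$. So for $z\ne0$,
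$$|\phi'(z)-1|\le\omega|e^z-1|+(1-\omega)\le\Big(1+\frac{1-\omega}{|z|}\Big)|e^z-1|\le\Big(1+\frac1\sigma\Big)|\chi'(z)|.$$
Integrating gives $|\phi(z)-z|\le(1+1/\sigma)\chi(z)$. Since $|A_\mu|\le1$ and $V_\mu\le1$, the right side of (12) is nonnegative. Thus (6) holds with $\Gamma=J-L$.

**Step 3: Discrete time.** The functions $\phi'$ and $\phi''$ are bounded. So $\theta\mapsto L(\pi_\theta,\mu)$ has a $\beta$-Lipschitz gradient for some $\beta>0$ independent of $\mu$. Put $\eta_0=1/\beta$.

The weights $\nu_j=\nu([j\eta,(j+1)\eta))$ are non-increasing. Let $\bar L_k(\theta)=\sum_j\nu_jL(\pi_\theta,\pi_{\theta_{k-j}})$. The iteration is a gradient step on $\bar L_k$, so
$$\bar L_k(\theta_{k+1})\ge\bar L_k(\theta_k)+\frac{\|\theta_{k+1}-\theta_k\|^2}{2\eta}.$$
As in incremental EM, refreshing the buffer can only raise the average:
$$\bar L_{k+1}(\theta_{k+1})-\bar L_k(\theta_{k+1})=\sum_j(\nu_j-\nu_{j+1})\,\Gamma(\pi_{\theta_{k+1}},\pi_{\theta_{k-j}})\ge0 .$$
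Hence $J(\theta_k)\ge\bar L_k(\theta_k)\ge J(\theta_0)$, and the steps are square summable. The parameters in the finite window therefore approach one another. By (A3), $\nabla J(\theta_k)-(\theta_{k+1}-\theta_k)/\eta\to0$, and so $\nabla J(\theta_k)\to0$. ∎

### A.9. Proof of Proposition 6.1

For large $K$, we have $J(0)\ge1-\delta$, and $J(\theta)\le\delta+e^{-Kb/3}\le2\delta$ whenever $\theta\ge2b/3$.

**Step 1: The two forces.** Let $\theta'$ be the behavior parameter. Task 1 contributes
$$\delta\operatorname{sig}'(\theta)\big[\omega_+\operatorname{sig}(-\theta')+\omega_-\operatorname{sig}(\theta')\big]\ge0,$$
with the weights evaluated at the ratios of the good and bad arms. For $\theta,\theta'\in[-b,b]$, this is at least $\delta/12$, because $\operatorname{sig}'\ge1/6$ on $[-1,1]$.

The contribution of task 2 is bounded in absolute value by each of
$$2mK\operatorname{sig}'(K(\theta'-b/3))\qquad\text{and}\qquad mK\operatorname{sig}'(K(\theta-b/3)).$$
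The first bound uses $\rho\,\omega_\pm\le m$, the bound $K$ on the score, and $\mathbb E_\mu|A|=2\mu(\text{good})\mu(\text{bad})$. The second uses $\omega_\pm\le m$. In particular the speed is bounded, so runs exist for all time. Put $\varepsilon_K=mKe^{-Kb/3}$.

**Step 2: Crossing the cliff.** Let $I(t)$ be the average of the first bound over the buffer. It is continuous, and $I(0)\le2\varepsilon_K$. As long as $I\le\delta/24$ and $\theta$ has not reached $b$, the speed is at least $\delta/24$. Changing variables from time to $\theta$, and using $\int\operatorname{sig}'=1$, then gives
$$I(t)\le2\varepsilon_K+\frac{2m}{B}\cdot\frac{24}{\delta}\le2\varepsilon_K+\frac\delta{50}<\frac\delta{24}$$
for large $K$. By continuity, the speed bound persists until $\theta$ reaches $b$, which happens at a time $t_1\le24/\delta$.

**Step 3: No return.** Take $K$ so large that $(B+1)\varepsilon_K\le b/3$ and $\varepsilon_K<\delta/12$. Suppose that $\theta$ first returns to $2b/3$ at a time $t_2>t_1$. On $[t_1,t_2]$, the second bound gives $\dot\theta\ge-\varepsilon_K$. Hence $t_2-t_1\ge B+1$, and $\theta\in[2b/3,b]$ throughout $[t_2-B-1,t_2]$. On $[t_2-1,t_2]$, Step 1 then gives $\dot\theta\ge\delta/12-\varepsilon_K>0$. This contradicts the definition of $t_2$. ∎
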